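# Random Projections of Manifolds by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clarkson bounded the dimension that a random projection needs in order to preserve distances on a compact smooth manifold, using integral curvature measures and a threshold that separates short chords from long ones. Here a short, self-contained proof is given, whose probabilistic part uses only Jensen's inequality, Markov's inequality, and the chi-squared moment generating function. The bound proved is Clarkson's, in scale-invariant form, plus a term that measures how fast the threshold shrinks at finer scales. That term vanishes if the threshold does not shrink, as the original proof tacitly assumes, and is negligible under much weaker conditions. An example shows that it cannot be deleted from the surface-area version of the bound.

## 1 Introduction

A projection onto a random subspace of modest dimension is likely to preserve the distances within a finite set of points [JL84]. The same is true for a smooth manifold, with a dimension that depends on the geometry of the manifold. The known proofs of good bounds are long, or rest on substantial theorems about empirical processes. This paper gives an elementary one.

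A *$k$-map* is the orthogonal projection of $\mathbb R^m$ onto a uniformly random $k$-dimensional subspace, multiplied by $\sqrt{m/k}$. (For $k\ge m$, take the identity.) A linear map $\mathbf P$ *$\epsilon$-embeds* a set if all points $a,b$ of the set satisfy
$$(1-\epsilon)\|a-b\|\le\|\mathbf Pa-\mathbf Pb\|\le(1+\epsilon)\|a-b\|.$$
Throughout, $\mathcal M\subset\mathbb R^m$ is a connected, compact, smooth submanifold without boundary, of dimension $d\ge1$. Also $0<\epsilon\le1/3$ and $0<\delta<1$. Constants in $O()$ are absolute.

Baraniuk and Wakin [BW09] bounded the dimension $k$ needed to $\epsilon$-embed $\mathcal M$ in terms of its volume, its reach, and $m$. Clarkson [Cla08] removed $m$, and largely replaced the reach by integral measures of curvature. His proof approximates short chords by tangent vectors and long chords by differences of tangent flats. It then combines a subspace embedding theorem with a chaining argument derived from [IN07, AHPY07].

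Later, Eftekhari and Wakin [EW15] used chaining to get an explicit bound in terms of volume and reach. Dirksen [Dir16] obtained bounds of a similar spirit with no $\log(1/\epsilon)$ factor, from a generic-chaining inequality for quadratic empirical processes. Iwen, Schmidt, and Tavakoli [IST21] allowed a boundary, using Dudley's inequality and a general embedding theorem for sets of small Gaussian width.

**Results.** Call a pair of distinct points $a,b\in\mathcal M$

- *direct*, if their geodesic distance is at most $2\|a-b\|$;
- *$r$-planar*, if they are joined by a curve in $\mathcal M$, of some length $L$, whose total torsion ratio (§2.2) is at most $r\|a-b\|/L$.

Let $\sigma(r)$ be the infimum of $\|a-b\|$ over the pairs that are neither direct nor $r$-planar, with $\sigma(r)=\infty$ if there are none. Let $F(t)$ be the least number of $d$-flats whose union is within distance $t$ of every point of $\mathcal M$, with $F(\infty)=1$. Let $C_{\rm III}(r)$ be the covering number of $\mathcal M$ for the distance that measures the turning of the tangent space (§2.1).

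**Theorem 1.1.** *With probability at least $1-\delta$, the manifold $\mathcal M$ is $\epsilon$-embedded by a $k$-map with*
$$k=O\big(\epsilon^{-2}(d+\log(1/\delta)+\mathcal E)\big),\qquad \mathcal E:=\int_0^1\log\big(C_{\rm III}(r)+F(r\sigma(r))\big)\,dr.$$

Clarkson's bound follows by substitution. It uses the surface area $\mu_{\rm I}$, total root curvature $\mu_{\rm II}$, and total absolute curvature $\mu_{\rm III}$, with factors $\psi_X$ and a threshold $\omega$, all recalled in §2.1. It also uses $\tau=\tau(\mathcal M,\epsilon)$. This is the largest distance, at most $\operatorname{diam}\mathcal M$, below which every pair is either $\epsilon^2$-planar or joined in $\mathcal M$ by a curve of total curvature less than $\epsilon$. Put
$$\mathcal L(d,\epsilon,\delta):=\epsilon^{-2}\big(d\log(1/\epsilon)+\log(1/\delta)\big),\qquad \Delta:=\int_0^1\log^+\frac{\tau}{\sigma(r)}\,dr.$$

**Theorem 1.2.** (cf. [Cla08, Theorem 1.6]) *With probability at least $1-\delta$, the manifold $\mathcal M$ is $\epsilon$-embedded by a $k$-map with*
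$$k=O(\mathcal L(d,\epsilon,\delta))+O\big(\epsilon^{-2}(\log V+d\Delta)\big),$$
*where $V$ may be either of*
$$V_{\rm II}:=\mu_{\rm II}\psi_{\rm II}^d\big(1/\tau^{d/2}+1/\omega^d\big)+\mu_{\rm III}\psi_{\rm III}^d,\qquad V_{\rm I}:=\mu_{\rm I}\psi_{\rm I}^d/\tau^d+\mu_{\rm III}\psi_{\rm III}^d.$$
*If $\sigma\equiv\infty$, so that there are no long chords at any scale, then $\Delta=0$ and $V=\mu_{\rm III}\psi_{\rm III}^d$ may be used. To preserve only geodesic distances, within a factor $1\pm\epsilon$, it always suffices that*
$$k=O\big(\epsilon^{-2}(\log(1/\delta)+\log(\mu_{\rm III}\psi_{\rm III}^d/\epsilon^d))\big).$$

**Relation to the original statement.** The geodesic bound here is smaller than the original, and orientability is not needed. There are two other differences.

First, [Cla08] prints $1/\tau^d$ in $V_{\rm II}$. The cover size (8) of that paper gives the scale-invariant $1/\tau^{d/2}$ used here, which implies the printed form when $\tau\le1$.

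Second, the original statement has no $\Delta$, and it asks for the absence of long chords only at scale $\epsilon$. Its proof, however, uses covers at all scales below $\epsilon$, and bounds their growth as though $\tau$ were the same at all of them. Some correction is necessary: Appendix A shows that the bound with $V_{\rm I}$ is false without $\Delta$. The uncorrected statements for $V_{\rm II}$, and for the case of no long chords, are neither proved nor refuted here.

The correction is mild. By (3) below, $\sigma(r)\ge\tau(\mathcal M,\sqrt r)$, so only $r<\epsilon^2$ contributes to $\Delta$, and the following hold.

- $\Delta=0$ if $\tau(\mathcal M,r)=\tau$ for all $r\le\epsilon$, as in the original proof.
- $\Delta=0$ if every pair closer than $\tau$ is joined by a low-curvature curve or by an exactly planar one.
- $\Delta\le2\epsilon$ if merely $\tau(\mathcal M,r)\ge e^{-1/r}\tau$ for all $r\le\epsilon$.
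- $\Delta\to0$ as $\epsilon\to0$ for any fixed $\mathcal M$, since all sufficiently close pairs are direct.

When $\Delta=O(\log(1/\epsilon))$, it is absorbed by $\mathcal L$.

**The method.** Let $Q:=\mathbf P^T\mathbf P-I$. We bound the bilinear form $x^TQy$, because such a bound passes to averages. This is used twice.

First, every vector of interest is an average of rescaled differences of net points. Jensen's inequality then bounds all the errors at once by a single random variable, and Markov's inequality is applied to it once. This replaces the subspace embedding theorem, the failure probabilities at each scale, and the separate arguments for expansion and contraction.

Second, a chord is an integral of tangent vectors, so direct chords need no approximation at all. Of the other chords, the long ones lie near a few subspaces by the triangle inequality. The nearly planar ones need only a differential inequality and Rolle's theorem, in place of the singular value perturbation argument of [Cla08].

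Several ingredients are borrowed. Covering by flats, the torsion condition, and the extremum argument for planar curves are Clarkson's. Expanding vectors over nets and controlling inner products is a form of chaining, as in [Woo14, ORS18]. Transferring an embedding through a convex hull is also familiar; see [Chi26] for a recent use. The Jensen–Markov step is a discrete case of the PAC-Bayesian method, which Audibert and Bousquet [AB07] combined with chaining, and which Zhivotovskiy [Zhi21], following Catoni, applied to random bilinear forms. Path lengths were treated separately from Euclidean distances in [Ver11, Dir16].

Section 2 gives definitions, Section 3 the probabilistic argument, and Section 4 the geometry and the proofs of the theorems. No result of [Cla08] is assumed, nor is the Johnson–Lindenstrauss lemma.

## 2 Covers and Curves

### 2.1 Three Distances

Let $T_a$ be the tangent subspace at $a\in\mathcal M$. For $X\in\{\rm I,II,III\}$, let $C_X(r)$ be the least size of an $r$-cover of $\mathcal M$ for the distance $D_X$, described next.

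The distance $D_{\rm I}$ is geodesic distance. The distance $D_{\rm II}$ measures curves by the square root of the curvature of $\mathcal M$ along them. We use only the property that defines $\omega$: if $D_{\rm II}(a,b)\le\omega$, then $b$ is within $\beta D_{\rm II}(a,b)^2$ of the flat $a+T_a$, where $\beta\ge1$ is an absolute constant. Taking tangent flats at the points of a cover gives
$$F(t)\le C_{\rm I}(t),\qquad F(t)\le C_{\rm II}\big(\min\{\omega,\sqrt{t/\beta}\}\big).\tag{1}$$

The distance $D_{\rm III}(a,b)$ is the infimum, over curves in $\mathcal M$ from $a$ to $b$, of the length traced by the tangent subspace in the Grassmann manifold. Grassmann distance is the Euclidean norm of the vector of principal angles [EAS99], and so is at least the largest of them. Hence every unit vector of $T_b$ is within $D_{\rm III}(a,b)$ of $T_a$.

The factor $\psi_X$ is defined so that $\mu_X\psi_X(r)^d=r^dC_X(r)$. Clarkson assumes it is monotone in $r$, or alternatively replaces it by its supremum over smaller scales. We do the latter, which covers both readings, at the scales
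$$s_{\rm I}:=\epsilon\tau,\qquad s_{\rm II}:=\min\{\omega,\sqrt{\epsilon\tau}/2\},\qquad s_{\rm III}:=\epsilon.$$
The last two are the scales used in his proof. Thus $\mu_X\psi_X^d:=\sup_{0<r\le s_X}r^dC_X(r)$, and
$$C_X(r)\le\mu_X\psi_X^d/\min\{r,s_X\}^d\qquad\text{for all }r>0.\tag{2}$$
(When $\tau\le1$, these suprema are at most $\epsilon^{-d}$ times the suprema over $r\le\epsilon$. Theorem 1.2 then also holds with every $\psi_X$ taken at scale $\epsilon$.)

### 2.2 Curvature and Torsion

Consider a unit-speed curve of length $L$ from $a$ to $b$, with unit tangent $\mathbf t(s)$. If its total curvature is less than 1, then $\mathbf t(s)\cdot\mathbf t(0)\ge\cos1>1/2$ throughout. So $\|a-b\|\ge L/2$, and the pair is direct. It follows that
$$\sigma(r)\ge\tau(\mathcal M,\sqrt r)\qquad\text{for }0<r\le1.\tag{3}$$

To define torsion, we require a $C^1$ unit vector field $\mathbf n\perp\mathbf t$ with $\mathbf t'=\kappa\mathbf n$. The vectors $\mathbf t$ and $\mathbf n$ span the osculating plane. The component of $\mathbf t''$ normal to that plane is $\kappa(\mathbf n'+\kappa\mathbf t)$, and [Cla08] calls its length the torsion. The *total torsion ratio*, the integral of torsion divided by curvature, is therefore
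$$\hat\tau:=\int_0^L\|\mathbf n'+\kappa\mathbf t\|\,ds.$$
This formula also makes sense where $\kappa$ vanishes or changes sign. It gives $\hat\tau=0$ for planar curves.

## 3 Sets Near Few Subspaces

Let $\mathbf P$ be a $k$-map and $Q:=\mathbf P^T\mathbf P-I$. The first lemma is a version of the usual calculation for a single vector (cf. [DG03]).

**Lemma 3.1.** *If $\|z\|,\|z'\|\le1$ and $0\le\lambda\le k/4$, then $\mathbb E\exp(\lambda|z^TQz'|)\le2\exp(2\lambda^2/k)$.*

*Proof.* Let $g$ be a standard Gaussian vector in $\mathbb R^m$, and let $Y:=(g_1^2+\dots+g_k^2)/k$. For a unit vector $v$, the value $\|\mathbf Pv\|^2$ is distributed as $mY/\|g\|^2$. This is the conditional expectation of $Y$ given the direction of $g$, since length and direction are independent. By Jensen's inequality, for $|\theta|\le k/4$,
$$\mathbb E\,e^{\theta v^TQv}\le\mathbb E\,e^{\theta(Y-1)}=e^{-\theta}(1-2\theta/k)^{-k/2}\le e^{2\theta^2/k}.$$
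Now $z^TQz'=p^TQp-q^TQq$ for $p,q:=(z\pm z')/2$, and $\|p\|^2+\|q\|^2\le1$. So $z^TQz'$ is a convex combination of zero and two values $\pm v^TQv$ with $v$ a unit vector. By convexity it obeys the same bound. Add the bounds for $\theta=\pm\lambda$. $\square$

**Lemma 3.2.** *Let $S$ be a set of unit vectors. Suppose that for each $r\in(0,1]$ there are at most $n(r)$ linear subspaces, of dimension at most $D$, whose union is within $3r$ of every point of $S$. Here $D\ge1$ and $n(r)$ is nonincreasing. There is an absolute constant $c$ such that if*
$$k\ge c\,\epsilon^{-2}\Big(D+\log(1/\delta)+\int_0^1\log n(r)\,dr\Big),$$
*then with probability at least $1-\delta$, $|x^TQy|\le\epsilon$ for all $x,y\in S$.*

*Proof.* By comparing volumes, the unit ball of each subspace has an $r$-cover of size at most $(3/r)^D$. So for $i\ge1$, each $x\in S$ is within $4\cdot2^{-i}$ of a point $x_i$ from a fixed set of size at most $N_i:=n(2^{-i})(3\cdot2^i)^D$. With $x_0:=0$,
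$$x=12\sum_{i\ge1}2^{-i}z_i(x),\qquad z_i(x):=2^i(x_i-x_{i-1})/12.$$
The set $Z_i:=\{z_i(x)\mid x\in S\}$ lies in the unit ball and has at most $N_i^2$ members. Therefore
$$h:=\sum_{i\ge1}2^{-i}\log|Z_i|\le5D+4\int_0^1\log n(r)\,dr.$$

Put $\lambda:=\epsilon k/576$, and consider the single random variable
$$W:=\sum_{i,j\ge1}\frac{2^{-i-j}}{|Z_i||Z_j|}\sum_{z\in Z_i,\ z'\in Z_j}\exp(\lambda|z^TQz'|).$$
The weights $2^{-i-j}$ sum to one. So for all $x,y\in S$, bilinearity and Jensen's inequality give
$$\frac{\lambda|x^TQy|}{144}-2h\ \le\ \sum_{i,j\ge1}2^{-i-j}\log\frac{\exp(\lambda|z_i(x)^TQz_j(y)|)}{|Z_i||Z_j|}\ \le\ \log W.$$
By Lemma 3.1 and Markov's inequality, $\log W\le2\lambda^2/k+\log(2/\delta)$ with probability at least $1-\delta$. In that event,
$$|x^TQy|\le\frac\epsilon2+\frac{144\,(2h+\log(2/\delta))}{\lambda},$$
which is at most $\epsilon$ if $c$ is large enough. $\square$

## 4 Manifolds

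### 4.1 Nearly Planar Chords

**Lemma 4.1.** *If the pair $a,b$ is $r$-planar, then $u:=(b-a)/\|b-a\|$ is within $2r$ of the line spanned by some tangent vector of $\mathcal M$.*

*Proof.* Take the curve given by the definition, with the notation of §2.2. Let $K$ be the plane spanned by $\mathbf t(0)$ and $\mathbf n(0)$, and let $R$ be the projection onto $K^\perp$. The function $f:=\|R\mathbf t\|^2+\|R\mathbf n\|^2$ has $f(0)=0$ and
$$f'=2\,R\mathbf n\cdot R(\mathbf n'+\kappa\mathbf t)\le2\sqrt f\,\|\mathbf n'+\kappa\mathbf t\|.$$
Hence $\|R\mathbf t\|\le\sqrt f\le\hat\tau\le r\|a-b\|/L\le r$ along the curve. Since $b-a=\int\mathbf t\,ds$, also $\|Ru\|\le r$.

Choose a unit vector $w\in K$ orthogonal to $u$. The points $a$ and $b$ have the same height in direction $w$, so Rolle's theorem gives $s$ with $\mathbf t(s)\perp w$. Both $u$ and $\mathbf t(s)$ are orthogonal to $w$ and within $r$ of $K$, so both are within $r$ of the line $K\cap w^\perp$. The sine of the angle between lines obeys the triangle inequality. Thus $u$ is within $2r$ of the line spanned by $\mathbf t(s)$. $\square$

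### 4.2 All Chords

*Proof of Theorem 1.1.* Let $S$ consist of all unit tangent vectors of $\mathcal M$, together with the unit chords $u=(b-a)/\|b-a\|$ of all pairs that are not direct. Given $r\in(0,1]$, take the $C_{\rm III}(r)$ tangent subspaces at the points of an $r$-cover for $D_{\rm III}$. Take also $F(r\sigma(r))$ flats that approximate $\mathcal M$ within $r\sigma(r)$. There are three kinds of vector in $S$.

- A unit tangent vector is within $r$ of a chosen tangent subspace.
- The unit chord of an $r$-planar pair is then within $3r$ of one, by Lemma 4.1.
- Any other unit chord has $\|a-b\|\ge\sigma(r)$. The points $a$ and $b$ are within $r\sigma(r)$ of chosen flats $A$ and $B$. So $u$ is within $2r$ of the linear span of $B-A$, which has dimension at most $2d+1$.

Thus Lemma 3.2 applies with $D=2d+1$ and $n(r)=C_{\rm III}(r)+F(r\sigma(r))^2$. This function is nonincreasing, because $\sigma$ is nondecreasing, and $\int_0^1\log n(r)\,dr\le2\mathcal E$. For $k$ as in the theorem, with probability at least $1-\delta$,
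$$|x^TQy|\le\epsilon/4\qquad\text{for all }x,y\in S.$$

A direct pair is joined by a geodesic of length $L\le2\|a-b\|$, whose unit tangents are in $S$. So
$$|(b-a)^TQ(b-a)|=\Big|\int_0^L\!\!\int_0^L\mathbf t(s)^TQ\,\mathbf t(s')\,ds\,ds'\Big|\le\epsilon L^2/4\le\epsilon\|a-b\|^2.$$
For every other pair the same final bound holds, because $u\in S$. The left side is $\big|\|\mathbf P(b-a)\|^2-\|b-a\|^2\big|$, so $\mathbf P$ $\epsilon$-embeds $\mathcal M$. $\square$

### 4.3 The Curvature Bound

*Proof of Theorem 1.2.* Let $q=q(r):=r\min\{1,\sigma(r)/\tau\}$. Then $q\le r\le1$, $r\sigma(r)\ge q\tau$, and $\int_0^1\log(1/q)\,dr=1+\Delta$. By (1) and (2),
$$C_{\rm III}(r)\le\frac{\mu_{\rm III}\psi_{\rm III}^d}{(q\epsilon)^d},\qquad F(q\tau)\le\frac{\mu_{\rm I}\psi_{\rm I}^d}{(q\epsilon\tau)^d},\qquad F(q\tau)\le\frac{\mu_{\rm II}\psi_{\rm II}^d}{\min\{\omega,\sqrt\tau\}^d}\Big(\frac{2\beta}{q\epsilon}\Big)^d.$$
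For either choice of $V$, then, $C_{\rm III}(r)+F(r\sigma(r))\le V\big(2\beta/(q\epsilon)\big)^d$, and
$$\mathcal E\le\log V+d\big(\log(2\beta/\epsilon)+1+\Delta\big).$$
Theorem 1.1 gives the first claim. If $\sigma\equiv\infty$, then $F(r\sigma(r))=1\le C_{\rm III}(r)$, which gives the second.

For geodesic distances, apply Lemma 3.2 to the unit tangent vectors alone, with $n=C_{\rm III}$. With probability at least $1-\delta$, the lengths of all curves in $\mathcal M$ are preserved within a factor $1\pm\epsilon$, for
$$k=O\big(\epsilon^{-2}(d+\log(1/\delta)+\log(\mu_{\rm III}\psi_{\rm III}^d/\epsilon^d))\big).$$
The last logarithm is at least $d/2$ by Claim B.1, so the term $d$ can be dropped.

It remains to see that $\mathbf P$ is almost surely injective on $\mathcal M$, so that the image has no shortcuts. This is Whitney's dimension count. The $k\times m$ matrices that annihilate a given chord form a subspace of codimension $k>2d$, and the chords form a $2d$-parameter family. So the matrices that annihilate some chord have measure zero. The kernel of $\mathbf P$ is distributed as that of a Gaussian matrix, and injectivity follows. $\square$

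## 5 Concluding Remarks

The proof of Theorem 1.1 uses the distribution of $\mathbf P$ only through Lemma 3.1. It therefore applies to any random linear map with such a moment bound, up to constants, including a suitably scaled matrix of independent Gaussians or signs.

The example in Appendix A uses planar curves with inflection points. Whether $\Delta$ is still needed when the low-torsion curves must have nowhere vanishing curvature is not settled here.

## A The Threshold at One Scale Does Not Suffice

This appendix is not used in the proofs above. It gives surfaces for which $V_{\rm I}$ is bounded, while the required projection dimension is not.

**Claim A.1.** *For each $\epsilon\in(0,1/3]$ there is $c_\epsilon$ with the following property. For every $n$ there is a smooth torus $\mathcal M\subset\mathbb R^{n+3}$, of diameter at most 3, such that*

- *$C_{\rm I}(r)$ and $C_{\rm III}(r)$ are at most $c_\epsilon/r^2$ for $r\le1$;*
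- *$\tau(\mathcal M,\epsilon)\ge1/c_\epsilon$;*
- *no $k$-map with $4\le k<n/c_\epsilon$ $\epsilon$-embeds $\mathcal M$.*

*Proof.* The surface is a thin tube with an hourglass cross-section. For $0\le\eta\le1/2$, let
$$\gamma(s)=(x(s),y(s)):=\big(\cos s,\ (\eta+\cos^2s)\sin s\big).$$
This closed curve is regular, and is simple for $\eta>0$. For $\eta=0$, its only double point is at $s=\pm\pi/2$. Its curvature at $\pi/2$ has magnitude $2-\eta$, and so has magnitude at least 1 on a small fixed closed interval $J$ about $\pi/2$.

Fix a smooth function $\chi$, supported in the interior of $J$, with $\chi(\pi/2)=1$. Let $g(t)$ be a smooth $2\pi$-periodic curve in the unit ball of $\mathbb R^n$ that passes within $1/4$ of every unit vector. Let $\mathcal M$ be the image of
$$\phi(s,t):=\big((1+\ell x(s))\cos t,\ (1+\ell x(s))\sin t,\ \ell y(s),\ \ell\alpha\eta\chi(s)g(t)\big).$$
The positive parameters are chosen in order. First, $\alpha$ is a small absolute constant times $\epsilon^2$. Next, $\eta$ is small in terms of $\epsilon$ and $g$, with $\eta\|g\|_{C^2}\le1$. Last, $\ell$ is small in terms of all of these.

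*Covers.* The vectors $\partial_s\phi/\ell$ and $\partial_t\phi$ are $O(1)$, as are their first derivatives. Their projections to $\mathbb R^3$ are orthogonal, with lengths $\Omega(1)$. So $\phi$ and its tangent plane are $O(1)$-Lipschitz in $(s,t)$, which gives the bounds on $C_{\rm I}$ and $C_{\rm III}$.

*The threshold.* Let $a=\phi(s_0,t_0)$ and $b=\phi(s_0+p,t_0+q)$, with $|p|,|q|\le\pi$. Then $|q|=O(\|a-b\|)$. The image of the parameter segment between them, traversed in unit time, has speed $\Omega(\ell|p|+|q|)$ and acceleration $O(\ell p^2+q^2)$. Its total curvature is therefore
$$O\big(|q|+\min\{|p|,\ell/|q|\}\big).$$
Let $B$ be a large constant times $1/\epsilon$, and suppose $\|a-b\|\le1/B$. This total curvature is less than $\epsilon$ unless
$$|p|\ge1/B\quad\text{and}\quad|q|\le B\ell.\tag{4}$$
It suffices to show that the pairs satisfying (4) are $\epsilon^2$-planar.

For small $\eta$, such a pair has $\|\gamma(s_0+p)-\gamma(s_0)\|\ge\eta$. Near the two sides of the neck, this follows from the $y$-coordinates. Elsewhere the distance stays bounded away from zero as $\eta\to0$.

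Magnify by $1/\ell$ about $(\cos t_0,\sin t_0,0,0)$, and write $t=t_0+\ell z$. In suitable orthonormal coordinates, the magnified parameterization extends smoothly to $\ell=0$, where it is the cylinder $(\gamma(s),z,\alpha\eta\chi(s)g(t_0))$.

Write points of the first three coordinates as $(v,\zeta)\in\mathbb R^2\times\mathbb R$. Let $e$ be the unit vector from the $v$-component of $a$ toward that of $b$. Choose $A$ so that the plane
$$\zeta=A\,(v-\gamma(s_0))\cdot e$$
contains the projections of both $a$ and $b$. For small $\ell$, the implicit function theorem solves this equation on the surface for $z$ as a function of $s$. This gives a curve $\Gamma_\ell$ on the surface from $a$ to $b$. It depends smoothly on $\ell\ge0$ and on $(s_0,t_0,p,q/\ell)$, and the latter range over a compact set.

Up to translation,
$$\Gamma_0(s)=\big(\Lambda\gamma(s),\ \alpha\eta\chi(s)g(t_0)\big),\qquad \Lambda v:=(v,\,A\,v\cdot e).$$
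Here $\|\Lambda v\|\ge\|v\|$ and $\|\Lambda e\|=\|\Lambda\|$. So $\Gamma_0$ has length $O(\|\Lambda\|)$ and chord length at least $\eta\|\Lambda\|$. The ratio of chord to length is $\Omega(\eta)$.

For $s\in J$, let $f_s$ be the linear functional on $\mathbb R^2$ with $f_s(\gamma'(s))=\chi'(s)$ and $f_s(\gamma''(s))=\chi''(s)$. Both $f_s$ and its derivative in $s$ are $O(1)$. The osculating plane of $\Gamma_0$ is the graph, over the fixed plane $\Lambda\mathbb R^2$, of
$$w\mapsto\alpha\eta\,f_s(\Lambda^{-1}w)\,g(t_0).$$
It thus turns at rate $O(\alpha\eta)$ in $s$. This rate bounds the component of $d\mathbf n/ds$ normal to the plane, so $J$ contributes $O(\alpha\eta)$ to $\hat\tau$. Outside $J$, every $\Gamma_\ell$ is exactly planar, and there is no contribution.

By the choice of $\alpha$, the curve $\Gamma_0$ satisfies the $\epsilon^2$-planarity inequality with a factor of 2 to spare. Its curvature does not vanish on $J$, so $\hat\tau$ is continuous in $\ell$ and in the other parameters. By compactness, every $\Gamma_\ell$ satisfies the inequality once $\ell$ is small. The inequality is scale-invariant, so $\tau(\mathcal M,\epsilon)\ge1/B$.

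*The projection dimension.* The chords across the neck are
$$\phi(\pi/2,t)-\phi(-\pi/2,t)=\ell\eta\,(0,0,2,\alpha g(t)).$$
Suppose $\mathbf P$ $\epsilon$-embeds $\mathcal M$. Then $\|\mathbf P(0,0,2,\alpha g(t))\|\le3$ for all $t$, and so $\|\mathbf P(g(t)-g(t'))\|\le6/\alpha$ for all $t,t'$.

Let $\nu$ be the operator norm of $\mathbf P$ on $\mathbb R^n$. Twice any unit vector of $\mathbb R^n$ is within $1/2$ of some $g(t)-g(t')$. Hence $2\nu\le6/\alpha+\nu/2$, and $\nu\le4/\alpha$. For $k\ge4$, the range of $\mathbf P$ meets $\mathbb R^n$ in a nonzero vector, so $\nu=\sqrt{(n+3)/k}$. Therefore $k\ge\alpha^2n/16$. $\square$

## B A Lower Bound for Total Curvature

The following claim is used only to drop the term $d$ from the geodesic bound. The argument is that of Chern and Lashof [CL57].

**Claim B.1.** $\mu_{\rm III}\psi_{\rm III}^d\ge e^{-d/2}$.

*Proof.* At a point of $\mathcal M$, let $H_1,\dots,H_{m-d}$ be the matrices of the second fundamental form, in orthonormal tangent and normal bases. The metric tensor of $D_{\rm III}$ is $G:=\sum_iH_i^2$. Put $H_g:=\sum_ig_iH_i$, with $g$ standard Gaussian.

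Every vector of $\mathbb R^m$ is normal to $\mathcal M$ at a point where its height function is largest. So the map from the normal bundle to $\mathbb R^m$ that forgets the base point is onto. Its Jacobian is $|\det H_g|$, and integrating the Gaussian density gives
$$\int_{\mathcal M}\mathbb E|\det H_g|\ge(2\pi)^{d/2}.$$

Where $G$ is singular, so is every $H_g$. Elsewhere, $Y:=\|H_gG^{-1/2}\|_F^2/d$ is a positive semidefinite quadratic form in $g$ with mean one. It is thus a convex combination of squared standard Gaussians, and $\mathbb EY^d\le(2d-1)!!\le d^d$. By the arithmetic-geometric mean inequality,
$$\mathbb E|\det H_g|\le\sqrt{\det G}\;\mathbb EY^{d/2}\le d^{d/2}\sqrt{\det G}.$$
So the open set where $G$ is nonsingular has $G$-volume at least $(2\pi/d)^{d/2}$.

As $r\to0$, each $D_{\rm III}$-ball of radius $r$ that meets a fixed compact part of that set has $G$-volume $(1+o(1))v_dr^d$. Here $v_d\le(2\pi e/d)^{d/2}$ is the volume of the Euclidean unit ball. Hence $\liminf_{r\to0}r^dC_{\rm III}(r)\ge e^{-d/2}$, which implies the claim. $\square$
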